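# A Near-Optimal Estimator for Second-Price Auctions with Any Number of Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

The record of a second-price auction often consists only of the winner's name and the price. We study how many such records are needed to recover the bid distributions of $k$ independent, asymmetric bidders. Published finite-sample guarantees either are exponential in $k$ or let the analyst take part in the auction. We show that the sample size need not depend on $k$ at all. If no single bidder dominates the upper tail, then $\tilde O(1/(\gamma\epsilon^2))$ records determine every distribution function to within $\epsilon$, wherever the distribution function of the highest bid is at least $\gamma$. No densities are assumed, and $k$ may far exceed the number of records. Lower bounds show that this rate is optimal up to logarithmic factors and that the tail condition cannot be dropped. The result is statistical: we do not know a polynomial-time implementation of the estimator.

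## 1 Introduction

A seller who wants to set a reserve price, measure welfare or compare auction formats needs the distributions of the bidders' values. In second-price and ascending auctions bidders have no reason to misreport, so past auctions are a natural source of data. Often, however, only the outcome is recorded. The same data arise in reliability theory, when a system fails as soon as just one component is left and an inspection reveals the survivor (Meilijson 1981).

In the standard model, $k$ bidders draw their bids independently from unknown and possibly different distributions. The analyst sees who bid highest and the value of the second-highest bid. Infinitely many such records identify the distributions under a common-support assumption (Meilijson 1981; Athey and Haile 2002; Komarova 2013).

Finite samples are harder to use, because the recorded name and the recorded number belong to different bidders. In a first-price auction they belong to the same bidder, and each distribution has an explicit formula in terms of the law of the data. In a second-price auction the distributions solve $k$ coupled nonlinear differential equations that are singular at both ends. In a large market a few bidders win often, many win occasionally, and most never appear in the sample. Each of them adds an error to this system.

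Cherapanamjeri, Daskalakis, Ilyas and Zampetakis (2022) gave the first finite-sample guarantees (see Table 1). For first-price auctions they need a number of records logarithmic in $k$ on the *effective support*, the range where the distribution function of the highest bid is at least $\gamma$. For second-price auctions they need $(1/\epsilon)^{O(k)}$ records on the full support, assuming densities bounded above and below. Their effective-support result for second-price auctions is polynomial in $k$, but the analyst must be able to insert bids. This leaves the following question.

*Can a second-price auction be estimated from winners and prices alone, at the parametric rate, with a sample size that does not grow with the number of bidders?*

**Our main contribution** is an estimator that needs $\tilde O(1/(\gamma\epsilon^2))$ records on the effective support. The number of bidders does not appear, even inside the logarithms. The distribution of the highest bid, and of the highest bid facing each bidder, are recovered on the whole line from $\tilde O(1/\epsilon^2)$ records. These bounds depend polynomially on $1/\beta$, where $\beta$ measures competition in the upper tail. This parameter is a constant under the density assumptions above, and also whenever every bidder has a comparable rival. We prove that the dependence on $\gamma$ and $\epsilon$ is optimal up to logarithms, and that polynomial dependence on $1/\beta$ is necessary. We have not optimized the powers of $1/\beta$ and of the logarithm, which are large.

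**Table 1.** Estimating $k$ asymmetric bid distributions to uniform error $\epsilon$. CDIZ is Cherapanamjeri et al. (2022). The last two rows take $\beta$ constant.

| Auction and data | Range | Records | Efficient | Reference |
|---|---|---|---|---|
| First-price, winner and price | effective support | $\tilde O(\log k/(\gamma^4\epsilon^2))$ | ✓ | CDIZ, Theorem 2.3 |
| Second-price, winner and price | full support, bounded densities | $(1/\epsilon)^{O(k)}$ | ✓ | CDIZ, Theorem 3.3 |
| Second-price, analyst inserts bids | effective support | polynomial in $k$ and $1/\epsilon$ | ✓ | CDIZ, Theorem 3.21 |
| Second-price, winner and price | effective support | $\tilde O(1/(\gamma\epsilon^2))$ | ✗ | Theorem 4.8 |
| Lower bound, $k\ge 2+\ln(1/\gamma)$ | effective support | $\tilde\Omega(1/(\gamma\epsilon^2))$ | | Theorem 4.9 |

## 2 Other related works

With symmetric bidders, the price distribution can be inverted pointwise. Menzel and Morganti (2013) study the resulting rates, and Zincenko (2026) gives inference for counterfactual revenue. Marla, Xu and Zhou (2026) study reserve prices under censored bids. Blum, Mansour and Morgenstern (2015) introduced effective-support guarantees, for an analyst who can bid. When all values are observed, sample sizes independent of the number of buyers are known for some pricing problems (Jin et al. 2024).

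Our proof uses several existing tools. The estimator is a minimum-distance rule in the style of Yatracos (1985), analyzed with the relative Vapnik–Chervonenkis inequalities. Arguing at the first contact with a barrier is the usual way to prove a maximum principle (Protter and Weinberger 1967). The monotonicity of our test function is the classical monotonicity of return probabilities of reversible chains (Keilson 1979). To count the bidders who matter at a given price, we use the fact that a product of probabilities is either negligible or has logarithmic total deficit. Jones, Nguyen and Nguyen (2023) used this fact, together with a dyadic grouping of the factors, to reduce the dependence on the number of agents in Nash welfare bandits.

## 3 Preliminaries

A *model* is a tuple $F=(F_1,\dots,F_k)$ of continuous distribution functions on $\mathbb R$, with $k\ge2$. Bids $X_j\sim F_j$ are independent. A *record* is the pair $(W,Y)$ of the highest bidder and the second-highest bid. Its law is $G$, and we write $G_B(I)=\Pr[W\in B,\,Y\in I]$. In general, a set in a subscript denotes a sum over its members. Let

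$$P=\prod_jF_j,\qquad U_j=\prod_{i\ne j}F_i,\qquad Q(x)=\Pr[Y\le x].$$

Where $P>0$, define the nonnegative, nonincreasing functions

$$\Lambda_j=-\ln F_j,\qquad o_j=e^{\Lambda_j}-1,\qquad \psi_j=o_j-\Lambda_j.$$

Thus $o_j(x)$ is the odds that bidder $j$ bids above $x$. Since $U_j=P(1+o_j)$ and $d\psi_j=o_j\,d\Lambda_j$, we have $Q=P(1+o_{[k]})$ and

$$dG_j=(1-F_j)\,dU_j=o_j\,dP+P\,d\psi_j=\Lambda_j\,dP+d(P\psi_j).\tag{1}$$

For $\beta\in(0,1]$, a model is *$\beta$-competitive up to $x$* if

$$1-U_j\ge\beta(1-P)\quad\text{on }(-\infty,x]\text{ for every }j.$$

That is, given that someone bids above a level, someone other than $j$ does so with probability at least $\beta$. The model is *$\beta$-competitive* if this holds for all $x$.

Every model is competitive up to $x$ with $\beta=\Pr[Y>x]$. If every $j$ has a rival $i$ with $1-F_i\ge c(1-F_j)$, then the model is $\frac{c}{1+c}$-competitive, because $1-P\le(1-U_j)+(1-F_j)$. This covers densities on $[0,1]$ that are bounded above and below.

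For $B\subseteq[k]$ let $\langle B\rangle=\max\{1,\min(|B|,k-|B|)\}$. We compare two laws of records by

$$\operatorname{dist}(G,\tilde G)=\sup_{B\subseteq[k],\ I\text{ an interval}}\frac{\big|\sqrt{G_B(I)}-\sqrt{\tilde G_B(I)}\big|}{\sqrt{\langle B\rangle}}.$$

This satisfies the triangle inequality. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 4 Algorithm

> **Algorithm 1: Minimum-distance estimator**
>
> 1. **Input:** $n$ independent records and $\delta\in(0,1)$.
> 2. Let $G^{(n)}$ be their empirical law, and let $\eta_n=\sqrt{12\ln(10n/\delta)/n}$.
> 3. Fix an enumeration of the piecewise linear models with finitely many rational breakpoints and rational values there.
> 4. Output the first model $\hat F$ whose law of records is within distance $2\eta_n$ of $G^{(n)}$, or a default model if there is none.

Algorithm 1 needs neither $\gamma$ nor $\beta$. Two features of it matter for the analysis. First, it matches the wins of groups of bidders as well as of individuals, and it matches a group closely whenever few bidders are left out of it. Second, its output is itself a model, so the estimate and the truth can be treated symmetrically.

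**Overall approach:** We show that two models with nearby laws of records have nearby values of $\sqrt P$. The other conclusions then follow one bidder at a time. Consider the first price at which the gap in $\sqrt P$ reaches a barrier. A comparison argument shows that no bidder's gap in $\sqrt{U_j}$ exceeds the barrier by much more than the noise level. Without noise this already gives a contradiction. With noise, adding up the $k$ inequalities loses a factor of $k$.

To avoid this loss, we average the equations over lower prices before adding them. Measure price by $\ln(1/P)$. A bidder with odds $\pi$ then has a memory of length about $\pi$. On a window of length $s$, all bidders with $\pi\le s$ behave as one group, and the distance controls the noise of that group directly. The difficulty is that the odds can occupy every scale at once. We therefore build one weight function, from a star-shaped Markov chain, that combines all window lengths. Each dyadic scale costs about one unit of noise, and there are logarithmically many scales.

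### 4.1 Analysis

The proofs of the lemmas are in Appendix B. Only the first lemma concerns the sample.

**Lemma 4.1.** *With probability at least $1-\delta$, $\operatorname{dist}(G,G^{(n)})\le\eta_n$.*

For Lemmas 4.2–4.6, fix $\beta,\eta\in(0,1]$, a point $x$, and two models $F,\tilde F$ with strictly increasing distribution functions such that

$$\operatorname{dist}(G,\tilde G)\le\eta,\qquad 1-U_j\ge\beta(1-P)-\eta\ \text{ on }(-\infty,x]\text{ for all }j.\tag{2}$$

A tilde refers to the second model and a bar to the average of the two, as in $\bar o_j=(o_j+\tilde o_j)/2$. Put

$$L=\ln(e/\eta),\qquad K=\lceil C_0L/\beta\rceil,$$

where $C_0$ is a sufficiently large absolute constant. No hidden constant in these lemmas depends on $C_0$.

The next lemma passes a bound on $P$ to each bidder, with no loss in the leading constant.

**Lemma 4.2.** *Let $m\ge0$. If $\sqrt{\tilde P}\le\sqrt P+m$ on $(-\infty,x']$, then $\sqrt{\tilde U_j(x')}\le\sqrt{U_j(x')}+m+K\eta$ for all $j$. The same holds with the models exchanged.*

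Let $q=1-\bar P$, and define the increasing barrier

$$M=K^{24}\eta\ln(e/q).$$

Call $x_0\le x$ a *first contact* if it is the least point where $|\sqrt{\tilde P}-\sqrt P|=M$, and $q_0:=q(x_0)\ge K^{36}\eta$. We will show that there is no first contact. Lemmas 4.3–4.6 suppose that there is one.

Put $M_0=M(x_0)$, so that $M_0\le K^{25}\eta\le K^{-11}q_0$. By Lemma 4.2 and (2), on $(-\infty,x_0]$ we have

$$\big|\sqrt{\tilde P}-\sqrt P\big|\le M,\qquad \big|\sqrt{\tilde U_j}-\sqrt{U_j}\big|\le M+K\eta,\tag{3}$$

$$\min(1-U_j,\,1-\tilde U_j)\ge\beta q-6M_0\ge\beta q/2.\tag{4}$$

From now on we use only (3), (4) and the bound on the distance, all of which are symmetric in the two models. So we may assume that $\tilde r:=\sqrt{\tilde P(x_0)}$ and $r:=\sqrt{P(x_0)}$ satisfy $\tilde r=r+M_0$. Define the relative gap, the relative noise, and an error term:

$$\rho=M_0/\tilde r,\qquad \nu=\eta/\tilde r\le K^{-24}\rho,\qquad \kappa=K\nu+\rho^2.$$

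An argument with a single window shows that the relative gap is small. This will allow us to linearize.

**Lemma 4.3.** $\rho\le2K^{-10}q_0$.

We now look backwards from $x_0$. Let $p=\bar P(x_0)$, and define $x_t$ by $\bar P(x_t)=pe^{-t}$. We regard all quantities as functions of $t\in[0,\theta]$, and dots denote derivatives in $t$. The window length $\theta$ and a rate $g$ are given by

$$(\theta,g)=\begin{cases}\big(2q_0,\ 1/(Lq_0)\big)&\text{if }q_0\le K^{-2},\\ \big(K^{-4},\ 1\big)&\text{otherwise.}\end{cases}$$

In both cases

$$g\ge1,\qquad gq_0\ge K^{-2},\qquad K\rho\le\theta\le2q_0,\qquad q_0\le K^4\theta.$$

The *size* of bidder $j$ is $\pi_j=\bar o_j(0)$. The set $A$ of *large* bidders consists of those with $\pi_j>\theta$, and $S=[k]\setminus A$. Let $\sigma$ be the sum of $1-F_j(x_0)$ over $j\in A$ with its largest term omitted, and $\sigma=0$ if $A$ is empty. The discrepancy in bidder $j$'s wins is

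$$\Xi_j(t)=p^{-1}(\tilde G_j-G_j)([x_t,x_0]).$$

The next lemma replaces the nonlinear equations by linear inequalities. The function $y$ measures how far the gap in $P$ lies below the barrier, and $y_j$ does the same for $U_j$.

**Lemma 4.4.** *We have $\pi_S=O(Lq_0)$ and $|A|=O(LK^4)$, and $A$ is empty if $q_0\le K^{-2}$. The functions $\bar o_j$ and $\Xi_j$ are Lipschitz, with $\dot{\bar o}_j\ge0$ and $\dot{\bar o}_S\le2$. Moreover, there exist*

- *Lipschitz functions $y\ge0$ and $y_j\ge0$,*
- *functions $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$,*
- *constants $c_j\in[\Omega(\beta),1]$ for $j\in S$, with $\sum_{j\in S}(1-c_j)=O(L)$,*

*such that for almost every $t\in[0,\theta]$ and every $j\in S$,*

$$y=O(\kappa+t),\qquad |y_j-y|\le2\bar o_j,\tag{5}$$

$$y_j-\frac d{dt}(\bar o_jy_j)\ \ge\ R_j:=(1-\lambda_j)y+\Omega(\rho g\pi_j)-O(\rho\theta\lambda_j)-\dot\Xi_j,\tag{6}$$

$$\sum_{i\in S}c_iy_i\le ky+O(\nu)-\Omega(\rho\sigma).\tag{7}$$

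We next construct the weights against which (6) and (7) will be integrated. A bidder in $S$ is *tiny* if $\pi_j\le\nu$, and *medium* otherwise. Let $T$ be the set of tiny bidders. Since $\nu\ge\eta$, the medium bidders fall into $O(L)$ classes according to the interval $(2^i\nu,2^{i+1}\nu]$ containing their size. In each class, call the $2K$ largest bidders *spare*, or all of them if there are fewer. Let $J$ be the set of medium bidders that are not spare.

For $j\in S$, put

$$a_j=\frac1{\pi_j}\int_0^\theta e^{-t/\pi_j}\dot{\bar o}_j\,dt\ \ (j\text{ medium}),\qquad a_j=0\ \ (j\text{ tiny}),\qquad w_j=\frac{c_j}{1+a_j}.$$

Over a class with sizes in $(\pi,2\pi]$, the $a_j$ sum to at most $\pi^{-1}\int_0^\infty2e^{-t/(2\pi)}dt=4$. Hence $w_j=\Omega(\beta)$, and the numbers $\ell_j=1-w_j(1-\lambda_j)\in[0,1]$ satisfy

$$\sum_{j\in S}(1-w_j)\le\sum_{j\in S}\ell_j=O(L)\le K.\tag{8}$$

Let

$$\pi_0=\nu+\sum_{j\in T}w_j\pi_j,\qquad \mu=|A|+\#\{\text{spare bidders}\}+K.$$

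Define $h$, and $f_j$ for every medium $j$, on $[0,\infty)$ by

$$\pi_0\dot h=\sum_{j\in J}(f_j-h)-\mu h,\qquad \pi_j\dot f_j=h-f_j,\qquad h(0)=\frac1{\pi_0},\quad f_j(0)=0.\tag{9}$$

For tiny $j$ set $f_j=h$. Write $H(t)=\int_0^th$ and $H=H(\theta)$.

**Lemma 4.5.** *The function $h$ is positive and nonincreasing, and every $f_j$ is nonnegative. Furthermore:*

1. *For medium $j$, $\pi_j\dot f_j\le e^{-t/\pi_j}h$.*
2. *If $i,j$ are in the same class and $\pi_i\ge\pi_j$, then $f_i\ge f_j/2$.*
3. *$\int_0^\theta f_j\ge H/6$ for all $j\in S$, and $\int_0^\theta\max_{j\in S}f_j=O(LH)$.*
4. *$K^{-5}\le H\le1/\mu$ and $\sum_{j\in J}H(\pi_j)=O(L)$.*

Under these weights the total noise does not depend on the number of bidders.

**Lemma 4.6.** $\big|\sum_{j\in S}w_j\int_0^\theta f_j\dot\Xi_j\,dt\big|=O(KL\nu)$.

We can now prove that a model depends stably on the law of its records.

**Theorem 4.7.** *There is an absolute constant $C$ with the following property. Let $F,\tilde F$ be any two models with $\operatorname{dist}(G,\tilde G)\le\eta$, where $\eta\in(0,1]$. If $F$ is $\beta$-competitive up to $x$, then at $x$ and for every $j$,*

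$$\max\Big\{\big|\sqrt{\tilde P}-\sqrt P\big|,\ \big|\sqrt{\tilde U_j}-\sqrt{U_j}\big|,\ \sqrt{U_j}\,\big|\tilde F_j-F_j\big|\Big\}\le\Big(\frac{C\ln(e/\eta)}{\beta}\Big)^{36}\eta.$$

*Proof.* First suppose that the distribution functions are strictly increasing and that (2) holds. Assume that there is a first contact. All integrals below are over $[0,\theta]$.

*Medium bidders.* Multiply (6) by $f_j$ and integrate by parts. The boundary term vanishes at $0$ and is nonpositive at $\theta$. By (9),

$$\int f_jR_j\le\int(f_j+\bar o_j\dot f_j)y_j=\int\big(h+(\bar o_j-\pi_j)\dot f_j\big)y_j.$$

The definition of $a_j$ gives $(\bar o_j(t)-\pi_j)e^{-t/\pi_j}\le a_j\pi_j$. So by Lemma 4.5(1), the right side is at most $(1+a_j)\int hy_j$. Therefore

$$c_j\int hy_j\ge w_j\int f_jR_j.\tag{10}$$

*Tiny bidders.* The same step with the weight $h$ gives

$$\int hy_j\ge\int hR_j-h(0)\pi_jy_j(0)+\int|\dot h|\,\bar o_jy_j.$$

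By (5), $y_j(0)=O(\kappa)$ and $\bar o_jy_j\ge\pi_jy_j\ge\pi_jy-2\nu\bar o_j$. It follows that

$$\sum_{j\in T}w_j\bar o_jy_j\ge(\pi_0-\nu)y-2\nu(\pi_0+2t)\ge\pi_0y-O\big(\nu(\kappa+\pi_0+t)\big).$$

We have $\int|\dot h|\le1/\pi_0\le1/\nu$ and $\int t|\dot h|\le H\le1$. Since $w_j=c_j$ on $T$, we obtain

$$\sum_{j\in T}c_j\int hy_j\ge\sum_{j\in T}w_j\int f_jR_j-\pi_0\int\dot h\,y-O(\kappa).\tag{11}$$

*Adding up.* Sum (10) over the medium bidders and add (11). Lemmas 4.5(3) and 4.6 give

$$\sum_{j\in S}c_j\int hy_j\ge\int y\Big[\sum_{j\in S}(1-\ell_j)f_j-\pi_0\dot h\Big]+\Omega(\rho g\beta\pi_SH)-O(\rho\theta LH+KL\nu+\rho^2).\tag{12}$$

We claim that the bracket is at least $kh$. Consider a class $\mathcal C$ that meets $J$, and let $f^*=\max_{j\in\mathcal C\cap J}f_j$. Each of its $2K$ spare bidders has $f_j\ge f^*/2$. So by (8),

$$\sum_{j\in\mathcal C}(1-\ell_j)f_j\ge\sum_{j\in\mathcal C\cap J}f_j+f^*\Big(K-\sum_{j\in\mathcal C}\ell_j\Big)\ge\sum_{j\in\mathcal C\cap J}f_j.$$

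The other classes contribute nonnegative amounts, and the tiny bidders contribute at least $(|T|-K)h$. By (9), the bracket is at least

$$\sum_{j\in J}f_j+(|T|-K)h-\pi_0\dot h=(|J|+\mu+|T|-K)h=kh.$$

Now integrate (7) against $h$ and compare with (12). The terms $k\int hy$ cancel, leaving

$$\rho H(g\beta\pi_S+\sigma)=O(\rho\theta LH+KL\nu+\rho^2).\tag{13}$$

*The contradiction.* If $A$ is empty, then $\pi_S\ge q_0$. Otherwise $g=1$. In that case let $j^*$ be the bidder omitted from $\sigma$. A union bound and (4) give $2\pi_S+\sigma\ge1-U_{j^*}(x_0)\ge\beta q_0/2$. In both cases,

$$g\beta\pi_S+\sigma=\Omega(\beta^2gq_0).$$

The choice of $(\theta,g)$ gives $\theta L\le2C_0^{-2}\beta^2gq_0$. So the first term on the right of (13) can be absorbed into the left side. Using $gq_0\ge K^{-2}$, $H\ge K^{-5}$ and Lemma 4.3, we get

$$\rho\le K^9(K^2\nu+\rho^2)\le\rho\,(K^{-13}+2K^{-1})<\rho.$$

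Hence there is no first contact.

*Conclusion.* If $q(x)\ge K^{36}\eta$, then $|\sqrt{\tilde P}-\sqrt P|\le K^{25}\eta$ on $(-\infty,x]$, and Lemma 4.2 applies. If $q(x)<K^{36}\eta$, then the square roots of $P,\tilde P,U_j,\tilde U_j$ at $x$ all lie in $[1-2q(x),1]$. Either way, the first two quantities in the theorem are at most $\zeta=2K^{36}\eta$. Since $P=F_jU_j$,

$$\sqrt{U_j}\,\big|\sqrt{\tilde F_j}-\sqrt{F_j}\big|\le\big|\sqrt{U_j}-\sqrt{\tilde U_j}\big|\sqrt{\tilde F_j}+\big|\sqrt{\tilde P}-\sqrt P\big|\le2\zeta.$$

So the third quantity is at most $4\zeta$.

For general models we may assume $\eta\le1/2$, since the bound is trivial otherwise. Mix every bid distribution with a standard Gaussian. For a small enough mixing weight, (2) holds with $2\eta$ in place of $\eta$. Apply the result just proved and let the weight tend to zero. ∎

**Theorem 4.8.** *There is an absolute constant $C$ such that, for every $k$ and every model $F$, the output $\hat F$ of Algorithm 1 satisfies the following with probability at least $1-\delta$. For all $j$, and all $x,\beta$ such that $F$ is $\beta$-competitive up to $x$, we have at $x$*

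$$\max\Big\{|\hat P-P|,\ |\hat U_j-U_j|,\ \sqrt{U_j}\,|\hat F_j-F_j|\Big\}\le\Big(\frac{C\ln(en)}{\beta}\Big)^{36}\sqrt{\frac{\ln(10n/\delta)}{n}}.$$

*In particular, for a $\beta$-competitive model, $\tilde O\big(\beta^{-O(1)}\gamma^{-1}\epsilon^{-2}\ln(2/\delta)\big)$ records give $|\hat F_j(x)-F_j(x)|\le\epsilon$ for all $j$ and all $x$ with $P(x)\ge\gamma$.*

*Proof.* The enumerated models approximate any model uniformly. Integrating $(1-F_j)\,dU_j$ by parts shows that their laws of records then converge in $\operatorname{dist}$. So on the event of Lemma 4.1 an acceptable model exists, and the law of the output is within $3\eta_n$ of $G$. If $3\eta_n>1$ the bound is trivial. Otherwise apply Theorem 4.7 with $\eta=3\eta_n$. The last statement follows from $U_j\ge P$. ∎

For example, suppose the model is $\beta$-competitive and the bids are truthful and lie in $[0,1]$. A reserve price $v$ earns $v(1-P(v))+\int_v^1(1-Q)$. So for constant $\beta$, an $\epsilon$-optimal reserve can be learned from $\tilde O(1/\epsilon^2)$ auctions run without one, however many bidders there are.

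### 4.2 Lower Bounds

The dependence on $\gamma$ and $\epsilon$ in Theorem 4.8 can be improved only by logarithmic factors, and some competition is needed.

**Theorem 4.9.** *Let $\epsilon\le1/12$ and $\gamma,\beta\le1/4$. Estimating $F_1(2)$ to within $\epsilon$ with probability $2/3$ requires*

1. *$\Omega\big(1/(\gamma\epsilon^2\ln(1/\gamma))\big)$ records over $\frac12$-competitive models with $P(2)\ge\gamma$, for each $k\ge2+\ln(1/\gamma)$;*
2. *$\Omega\big(1/(\beta\epsilon^2)\big)$ records over two-bidder models that are $\beta$-competitive up to $2$ and have $P(2)\ge1/4$.*

The proof, in Appendix B, moves a small amount of one bidder's mass across the point $2$, in a model where her bid rarely affects the record. The optimal power of $1/\beta$ remains open, as does a polynomial-time estimator with the guarantee of Theorem 4.8.

## A Notations

| Symbol | Meaning |
|---|---|
| $P,\ U_j,\ Q$ | Distribution functions of the highest bid, the highest bid facing $j$, and the price |
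| $\Lambda_j,\ o_j,\ \psi_j$ | $-\ln F_j$, the odds $1/F_j-1$, and $o_j-\Lambda_j$ |
| $\eta,\ L,\ K$ | Bound on the distance, $\ln(e/\eta)$, and $\lceil C_0L/\beta\rceil$ |
| $M,\ x_0,\ q_0$ | Barrier, first contact, and $1-\bar P(x_0)$ |
| $\rho,\ \nu,\ \kappa$ | Relative gap, relative noise, and $K\nu+\rho^2$ |
| $\theta,\ g$ | Window length, and rate of decrease of the barrier in $t$ |
| $\pi_j,\ \Xi_j$ | Size of bidder $j$, and discrepancy in her wins |
| $A,\ S,\ T,\ J$ | Large, non-large, tiny, and non-spare medium bidders |
| $h,\ f_j,\ H$ | Weight functions, and $\int_0^\theta h$ |

## B Missing Proofs

### Proof of Lemma 4.1

We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). Suppose a class of events cuts out at most $N$ subsets of any $2n$ points. Write $u$ and $\hat u$ for the true and empirical probabilities of an event. Then each of the bounds

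$$\frac{u-\hat u}{\sqrt u}\le2\sqrt{\frac{\ln(4N/\delta')}n},\qquad \frac{\hat u-u}{\sqrt{\hat u}}\le2\sqrt{\frac{\ln(4N/\delta')}n}$$

holds over the whole class with probability at least $1-\delta'$. Together they bound $|\sqrt u-\sqrt{\hat u}|$ by the same quantity.

For the events $B\times I$ with $\langle B\rangle\le a$, we can take $N=2(2n+1)^{a+2}$, whatever $k$ is. With $\delta'=2^{-a-1}\delta$ we have $\ln(4N/\delta')\le3a\ln(10n/\delta)$. A union bound over $a\ge1$ finishes the proof. ∎

### Proof of Lemma 4.2

Let $a=K\eta/2\ge\eta$. We may assume $a\le1/2$. Put $s=\sqrt{U_j}$ and $\omega=2s(1-F_j)=2(s-P/s)$, so that $dG_j=\omega\,ds$.

Suppose the claim fails. Since $\tilde s-s\to0$ at $-\infty$, there is a compact interval $I$ ending at $x'$ on which $\tilde s-s\ge m+a$, and over which $\tilde s-s$ increases by at least $a$.

The function $(u,v)\mapsto v-u^2/v$ decreases in $u\ge0$ and has slope at least $1$ in $v$. Its derivative in the direction $(1,1)$ is $(1-u/v)^2\ge0$. Hence $\tilde\omega\ge\omega+2a$ on $I$.

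Let $\varphi=1/(\omega+2a)\in[1/4,1/(2a)]$. Since $ds=\varphi\,dG_j+2a\varphi\,ds$ and $ds\ge\varphi\,dG_j$,

$$\int_I\varphi\,d\tilde G_j\ge\int_Id\tilde s\ge a+\int_Ids\ge a+\int_I(\varphi+2a\varphi^2)\,dG_j.\tag{14}$$

For every interval $I'$ and every $\lambda\in(0,1]$, the bound on the distance gives

$$\tilde G_j(I')\le(1+\lambda)G_j(I')+2\eta^2/\lambda.$$

Let $N(u)$ be the number of intervals that make up $\{\varphi>u\}\cap I$. Apply the last inequality to each of them with $\lambda=2a\max(u,1/4)$, and integrate over $0<u<1/(2a)$. This gives

$$\int_I\varphi\,d\tilde G_j\le\int_I(\varphi+2a\varphi^2)\,dG_j+\frac{\eta^2}a\Big(1+\int_{1/4}^{1/(2a)}N(u)\frac{du}u\Big).\tag{15}$$

We have $N(u)\le1+\#\{\varphi=u\}$. By Banach's indicatrix formula, $\int\#\{\varphi=u\}\,du/u$ is the total variation of $\ln\varphi$. This is at most $2\ln(1+1/a)$, because

$$|d\ln\varphi|\le\frac{ds}{s+a}+\frac{dF_j}{1-F_j+a}.$$

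So (14) and (15) give $a^2=O(\eta^2L)$, which is false for large $C_0$. Only the distance bound was used, so the models can be exchanged. ∎

### Proof of Lemma 4.3

If $\tilde r>\beta/64$, then $\rho\le KM_0\le K^{-10}q_0$. So assume $\tilde r\le\beta/64$. Then $q_0\ge1/2$, and it suffices to prove $\rho\le K^{-10}$. Functions are evaluated at $x_0$ unless stated otherwise.

First, $1-Q\ge\beta/8$. If some $F_j\le1/2$, this follows from $1-Q\ge(1-F_j)(1-U_j)$ and (4). Otherwise, since $P\le1/8$, the bidders split into two groups that each have $\prod F_j\le1/2$, and then $1-Q\ge1/4$.

Let $v_j=(\sqrt{U_j}-r)/\tilde r\ge0$. Let $N$ be a sum of independent Bernoulli variables with means $1-\sqrt{F_j}\ge(1-F_j)/2$. Then $\Pr[N=0]=r$. Keeping each bid above $x_0$ with probability $1/2$ shows that $\Pr[N\ge2]\ge(1-Q)/4\ge\beta/32$. Since $r=(1-\rho)\tilde r$,

$$\tilde r\prod_j(1+v_j)=\mathbb E(1-\rho)^{N-1}\le1+\rho\tilde r-\rho\Pr[N\ge2]\le1-\rho\beta/64.$$

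Taking logarithms,

$$\sum_j\ln(1+v_j)\le\tfrac12\tilde\Lambda_{[k]}-\rho\beta/64,\qquad \tfrac12\tilde\Lambda_{[k]}=\ln(1/\tilde r)\le L.\tag{16}$$

We now prove a nearly opposite inequality. Put $\tau=(K\nu)^{1/3}$, which is small. Lemma 4.2 gives $\sqrt{\tilde U_j}\le\tilde r(1+v_j+\tau^3)$, and so

$$\tfrac12\tilde\Lambda_j\le\ln(1+v_j)+\tau^3.\tag{17}$$

Let $B=\{j:v_j\le\tau^2\}$. By (16), $v_B\le2L$, and at most $2L/\tau^2$ bidders lie outside $B$.

Let $I$ be the interval ending at $x_0$ over which $\sqrt{\tilde P}$ rises from $(1-\tau)\tilde r$ to $\tilde r$. By (3), $\sqrt P$ rises by at most $\tau\tilde r$ over $I$. So the increase $\Delta$ of $P$ is at most $\min(2\tau r\tilde r,\,r^2)$.

On $I$ we have $\Lambda_B\le\Lambda_B(x_0)+\ln(r^2/P)$ and $\psi_B\ge\psi_B(x_0)$. Also $\int_I\ln(r^2/P)\,dP\le\Delta^2/r^2$. The last form of (1), together with $o_j=2v_j\tilde r/r+v_j^2\tilde r^2/r^2$, gives

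$$G_B(I)\le o_B\Delta+\Delta^2/r^2\le\tilde r^2\big(4\tau v_B+O(L\tau^2)\big).$$

In the second model, $\tilde\Lambda_{[k]}$ varies by $O(\tau)$ over $I$. By (17), $\tilde o_j=O(\tau)$ on $I$ for $j\in B$, so $\tilde\psi_B$ varies by $O(\tau^2)$. The middle form of (1) gives

$$\tilde G_B(I)\ge\tilde r^2\big(2\tau\tilde\Lambda_B-O(L\tau^2)\big).$$

Next, $\eta^2\langle B\rangle\le2L\tau^4\tilde r^2$ and $G_B(I)=O(L\tilde r^2)$. So the distance bound gives $\tilde G_B(I)-G_B(I)\le O(L\tau^2\tilde r^2)$. Combining these three bounds,

$$\tfrac12\tilde\Lambda_B\le v_B+O(L\tau)\le\sum_{j\in B}\ln(1+v_j)+O(L\tau).$$

Add (17) for all $j\notin B$, and compare with (16). We get $\rho\beta=O(L\tau)$, so $\rho\le K\tau$. Then $\rho^3\le K^4\nu\le K^{-20}\rho$, which gives $\rho\le K^{-10}$. ∎

### Proof of Lemma 4.4

*Counting.* We have $r\ge\tilde r/2\ge\eta/2$. So at $x_0$, the sum $2\bar\Lambda_{[k]}=\ln(1/P)+\ln(1/\tilde P)$ is $O(L)$. It is $O(q_0)$ when $q_0\le1/4$, and hence it is always $O(Lq_0)$.

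Bidders in $S$ have $\pi_j\le2\bar\Lambda_j(0)$, and large bidders have $\bar\Lambda_j(0)=\Omega(\theta)$. This gives the bounds on $\pi_S$ and $|A|$. If $q_0\le K^{-2}$, then $1+o_{[k]}\le1/P$, applied in both models, gives $\pi_{[k]}\le2q_0=\theta$. So $A$ is empty in that case.

*Regularity.* By (3), throughout the window both $\sqrt P$ and $\sqrt{\tilde P}$ equal $\tilde re^{-t/2}(1+O(\rho))$. The functions $P$ and $\tilde P$ are monotone with sum $2pe^{-t}$, so they are Lipschitz. The same reasoning applies to the $\Lambda_j$ and $\tilde\Lambda_j$, and it gives $\dot{\bar\Lambda}_{[k]}\le1+O(\rho)$. By (1), each $\Xi_j$ is Lipschitz too.

Put $\lambda_j=(1-\theta)\dot{\bar\Lambda}_j$. Since $K\rho\le\theta$, we have $\sum_j\lambda_j\le1$. For $j\in S$, both $o_j$ and $\tilde o_j$ stay $O(\theta)$ on the window. Hence $\dot{\bar\psi}_j=O(\theta\lambda_j)$ and $\dot{\bar o}_S\le2$.

*Definition of $y$ and $y_j$.* Let

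$$D=\frac{\tilde P-P}p,\qquad z_j=\tilde\Lambda_j-\Lambda_j,\qquad u_j=D+e^{-t}z_j,\qquad b_0=\frac{2e^{-t/2}M}{\tilde r}.$$

We have $D=e^{-t}\ln(\tilde P/P)+O(\rho^2)$. Since $\Lambda_j=\ln(U_j/P)$, it follows that $u_j=e^{-t}\ln(\tilde U_j/U_j)+O(\rho^2)$. Now (3) and $U_j=P/F_j$ give

$$|D|\le b_0+O(\rho^2),\qquad D(0)=b_0(0)+O(\rho^2),\qquad |u_j|\le b_0\sqrt{F_j}+O(\kappa).$$

In particular $z_j=O(\rho)$. Let $b=b_0+C_1\kappa$ for a large enough absolute constant $C_1$, and define

$$y=b-D,\qquad y_j=b-u_j.$$

On the window $q_0\le q\le3q_0$, so $M\ge M_0/3$ and $b_0=\Omega(\rho)$. Therefore

$$0\le y=O(\rho),\qquad y_j\ge b_0\big(1-\sqrt{F_j}\big)=\Omega\big(\rho(1-F_j(x_0))\big).\tag{18}$$

Since $\dot q=\bar P$,

$$-\dot b=\frac{\rho e^{-t/2}}{\ln(e/q_0)}\Big(\ln\frac eq+\frac{2\bar P}q\Big).$$

This is $\Omega(\rho g)$, and it is also $O(\rho/q_0)=O(1)$. With $|\dot D|\le2$ and $y(0)=O(\kappa)$, we get $y=O(\kappa+t)$. Also $|y_j-y|\le|z_j|\le2\bar o_j$. This proves (5).

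*Proof of (6).* Subtract the last form of (1) for the two models, using the identity $\tilde u\tilde v-uv=(\tilde u-u)\bar v+\bar u(\tilde v-v)$. With $E_j=e^{-t}(\tilde\psi_j-\psi_j-\bar o_jz_j)$, the result is exactly

$$-\dot\Xi_j=-(u_j-D)-D\dot{\bar\Lambda}_j+\frac d{dt}(\bar o_ju_j)+\dot E_j.$$

Substituting $u_j=b-y_j$ and $D=b-y$ gives

$$y_j-\frac d{dt}(\bar o_jy_j)=(1-\dot{\bar\Lambda}_j)y-\bar o_j\dot b-b\dot{\bar\psi}_j-\dot E_j-\dot\Xi_j.\tag{19}$$

Let $j\in S$. The quantity $e^tE_j$ is the error of the trapezoid rule for $\int_{\Lambda_j}^{\tilde\Lambda_j}(e^v-1)\,dv$. So it is $O(|z_j|^3)=O(\rho^2\bar o_j)$. Its derivative is

$$\tfrac12\dot\Lambda_j\big(\tilde o_j-o_j-z_j(1+o_j)\big)+\tfrac12\dot{\tilde\Lambda}_j\big(\tilde o_j-o_j-z_j(1+\tilde o_j)\big)=O(\rho^2\lambda_j).$$

Thus $|\dot E_j|=O(\rho^2\bar o_j+\rho\theta\lambda_j)$. The first part is absorbed by $-\bar o_j\dot b=\Omega(\rho g\bar o_j)$. The terms $b\dot{\bar\psi}_j$ and $(\dot{\bar\Lambda}_j-\lambda_j)y$ are $O(\rho\theta\lambda_j)$. Since $\bar o_j\ge\pi_j$, equation (19) implies (6).

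*Proof of (7).* Fix $t$. We first show that

$$|\ln\tilde Q-\ln Q|=O(\nu q_0).\tag{20}$$

Both $Q$ and $\tilde Q$ are $\Omega(\tilde r^2)$. So the distance bound for $[k]\times(-\infty,x_t]$ gives $O(\nu)$, which suffices when $q_0\ge1/12$. Otherwise, in both models $Q\ge1/2$ and $1-Q\le\frac12\Lambda_{[k]}^2=O(q_0^2)$. The distance bound for $[k]\times(x_t,\infty)$ then gives (20).

As a function of $(\Lambda_1,\dots,\Lambda_k)$, $\ln Q=-\Lambda_{[k]}+\ln(1+o_{[k]})$ has partial derivatives $-(o_{[k]}-o_j)/(1+o_{[k]})$. For $\alpha\in[0,1]$, let $o^\alpha_j=e^{\Lambda_j+\alpha z_j}-1$, and put

$$\Gamma=\int_0^1\frac{o^\alpha_{[k]}}{1+o^\alpha_{[k]}}\,d\alpha,\qquad C_j(t)=\frac1\Gamma\int_0^1\frac{o^\alpha_{[k]}-o^\alpha_j}{1+o^\alpha_{[k]}}\,d\alpha.$$

Then $C_j(t)\in[0,1]$, $\sum_j(1-C_j(t))=1$, and $\ln Q-\ln\tilde Q=\Gamma\sum_jC_j(t)z_j$.

We have $o^\alpha_{[k]}\ge\min(1-P,1-\tilde P)\ge q_0/2$, so $\Gamma\ge q_0/4$. By (20) and $y_j=y-e^{-t}z_j$,

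$$\sum_jC_j(t)y_j\le(k-1)y+O(\nu).$$

By (18) and $\sum_j(1-C_j(t))=1$, the large bidders contribute $\Omega(\rho\sigma)$ to the left side. This proves (7) with $c_j=\inf_tC_j(t)$.

It remains to bound $c_j$ for $j\in S$. We have $o_j^\alpha\le2\bar o_j(\theta)=O(q_0)$, while (4) gives $o^\alpha_{[k]}-o^\alpha_j\ge\beta q_0/2$. So $o^\alpha_{[k]}-o^\alpha_j=\Omega(\beta o^\alpha_{[k]})$, and $c_j=\Omega(\beta)$. Finally,

$$\sum_{j\in S}(1-c_j)\le8\bar o_S(\theta)/q_0\le8(\pi_S+2\theta)/q_0=O(L).\qquad∎$$

### Proof of Lemma 4.5

The vector $X=(\sqrt{\pi_0}\,h,(\sqrt{\pi_j}f_j)_{j\in J})$ solves $\dot X=-\Sigma X$. Here $\Sigma$ is the symmetric matrix of the positive definite form $\mu h^2+\sum_{j\in J}(f_j-h)^2$. So $\pi_0h(t)$ is a diagonal entry of $e^{-t\Sigma}$. By the spectral theorem it is a convex combination of decaying exponentials. Thus $h$ is positive and nonincreasing.

For medium $j$,

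$$f_j(t)=\int_0^th(v)\,\frac{e^{-(t-v)/\pi_j}}{\pi_j}\,dv\ge(1-e^{-t/\pi_j})h(t).\tag{21}$$

This gives (1) of the lemma. Comparing the kernels in (21) gives (2).

For (3), the lower bound is immediate for tiny $j$. For medium $j$, since $\pi_j\le\theta$,

$$\int_0^\theta f_j=\int_0^\theta h(v)\big(1-e^{-(\theta-v)/\pi_j}\big)dv\ge(1-e^{-1/2})H(\theta/2)\ge H/6.$$

In (21), $h$ decreases in $v$ and the kernel increases. Chebyshev's integral inequality therefore gives, for $t\le\theta$,

$$f_j(t)\le\frac{H(t)}t\big(1-e^{-t/\pi_j}\big)\le\frac H{\max(t,\nu)}.$$

So $\max_{j\in S}f_j\le h+H/\max(t,\nu)$, whose integral over $[0,\theta]$ is $O(LH)$.

For (4), adding the equations in (9) and integrating gives

$$\pi_0h(t)+\sum_{j\in J}\pi_jf_j(t)+\mu H(t)=1.\tag{22}$$

So $H\le1/\mu$. Integrating (22) over $[0,\theta]$ gives $\theta\le H(\pi_0+\pi_J+\mu\theta)$. By Lemma 4.4, $\pi_0+\pi_J=O(Lq_0)=O(LK^4\theta)$ and $\mu=O(LK^4)$. Hence $H\ge K^{-5}$.

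Finally, for a class with sizes in $(\pi,2\pi]$, (21) gives $\pi_jf_j(2\pi)\ge e^{-2}H(\pi_j)$. By (22) at $t=2\pi$, the class contributes at most $e^2$ to $\sum_{j\in J}H(\pi_j)$. There are $O(L)$ classes. ∎

### Proof of Lemma 4.6

By (1), $dG_j\le o_j\,dP$. So for $B\subseteq S$ and $0\le v\le v'\le\theta$, both models give $B\times[x_{v'},x_v]$ probability at most $4p\,\bar o_B(v')(v'-v)$. Writing the difference of the two probabilities as a difference of squares, we get

$$|\Xi_B(v')-\Xi_B(v)|=O\Big(\nu\sqrt{\langle B\rangle\,\bar o_B(v')\,(v'-v)}\Big).\tag{23}$$

Let $\Delta_j(t)=\bar o_j(\min(t,\theta))-\pi_j$. These functions are nondecreasing, and $\Delta_S(t)\le2t$. For medium $j$ define

$$e_j(v)=\frac1{\pi_j}\int_v^\theta e^{-(t-v)/\pi_j}\,\dot\Xi_j(t)\,dt.$$

By (21), and because $\pi_j\dot e_j=e_j-\dot\Xi_j$,

$$\int_0^\theta f_j\dot\Xi_j=\int_0^\theta he_j,\qquad \int_0^se_j=\Xi_j(s)+\pi_j\big(e_j(s)-e_j(0)\big).\tag{24}$$

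If $Z$ is a standard exponential variable, then $\pi_je_j(v)=\mathbb E[\Xi_j(\min(v+\pi_jZ,\theta))-\Xi_j(v)]$. So (23) and the inequality of arithmetic and geometric means give

$$\pi_j|e_j(v)|=O\big(\nu\,(\pi_j+\mathbb E\Delta_j(v+\pi_jZ))\big).\tag{25}$$

Since $h$ is nonincreasing, there is a nonnegative measure $\chi$ on $(0,\theta]$ with $h(t)=\chi([t,\theta])$. The sum in the lemma equals $\int\mathcal N(s)\,\chi(ds)$, where

$$\mathcal N(s)=\sum_{j\in T}w_j\Xi_j(s)+\sum_{j\text{ medium}}w_j\int_0^se_j.$$

We show that $|\mathcal N(s)|=O(K\nu\Phi(s))$, where

$$\Phi(s)=\pi_0+\mu s+\sum_{j\in J}\min(\pi_j,s).$$

Note that $\Phi(s)\ge\nu+s$. Also $\Phi(s)\ge\sum_{j\text{ medium}}\min(\pi_j,s)$, because $\mu$ counts the spare bidders. Let $B$ consist of the tiny bidders and the medium bidders with $\pi_j\le s$. Apply the second identity in (24) to the medium members of $B$. This splits $\mathcal N(s)$ into four parts.

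1. *Medium bidders outside $B$.* Here $\pi_j>s$, so (25) gives $|e_j(v)|=O(\nu)$ for $v\le s$. Each contributes $O(\nu s)$, for a total of $O(\nu\Phi(s))$.
2. *The terms $w_j\pi_j(e_j(s)-e_j(0))$ for medium $j\in B$.* By (25) and $\mathbb E\Delta_S(s+sZ)\le4s$, these total $O(\nu\Phi(s))$.
3. *The group term $\Xi_B(s)$.* At most $\Phi(s)/s$ bidders lie outside $B$, and $\Phi(s)/s\ge1$. Since $w_j=\Omega(\beta)$, we have $\bar o_B(s)=O(\Phi(s)/\beta)$. So (23) gives $|\Xi_B(s)|=O(\nu\Phi(s)/\sqrt\beta)$.
4. *The correction $-\sum_{j\in B}(1-w_j)\Xi_j(s)$.* By (23), $|\Xi_j(s)|=O(\nu(\nu+s))$ for each $j\in B$. By (8), the correction is $O(K\nu\Phi(s))$.

This proves the bound on $\mathcal N(s)$. Finally, by Lemma 4.5(4),

$$\int\Phi\,d\chi=\pi_0h(0)+\mu H+\sum_{j\in J}H(\pi_j)=O(L).\qquad∎$$

### Proof of Theorem 4.9

In both constructions, bidder 1 is uniform on $[1,2]$ with probability $u\in\{\frac12,\frac12+3\epsilon\}$, and uniform on $[2,3]$ otherwise. Each other bidder is either *low*, meaning uniform on $[0,1]$, or *high*, meaning uniform on $[3,4]$.

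Suppose the other bids determine the record except on an event of probability $\xi$ that depends only on them. Revealing those bids, and revealing $X_1$ on this event, can only increase the Kullback–Leibler divergence. So the divergence between the two laws of a record is at most $36\xi\epsilon^2$. An $\epsilon$-accurate estimate of $F_1(2)=u$ distinguishes the two laws. By Pinsker's inequality this requires $n=\Omega(1/(\xi\epsilon^2))$.

For the first claim, let each of the $m=k-1$ other bidders be low with probability $(2\gamma)^{1/m}$. Then $P(2)=2\gamma u\ge\gamma$. The model is $\frac12$-competitive. Indeed, each of these bidders has an identically distributed rival, while $1-U_1\ge1/2$ below $3$ and $U_1=P$ above $3$. The bid $X_1$ matters only if at most one other bidder is high. Since $m\ge\ln(1/\gamma)$,

$$\xi=2\gamma\Big(1+m\big((2\gamma)^{-1/m}-1\big)\Big)=O\big(\gamma\ln(1/\gamma)\big).$$

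For the second claim, let bidder 2 be high with probability $\beta$. On $(-\infty,2]$ we have $1-U_1\ge\beta$ and $1-U_2\ge1/4$. Also $P(2)\ge3/8$. When bidder 2 is low, bidder 1 wins and pays $X_2$. So $\xi=\beta$. ∎
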